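# Sensor Selection under Unknown Neighbor Correlation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many sensors are needed to estimate a vector in $\mathbb R^n$ when the noise of neighboring sensors is correlated by unknown amounts. Each sensor has at most $\Delta$ neighbors, each correlation coefficient is at most $\rho$ in magnitude, and $\Lambda=1+\rho\Delta$. Let $s^*$ be the fewest sensors with which a linear unbiased estimator has worst-case mean squared error (MSE) at most $\gamma$. For every $1\le\mu\le\Lambda$, we give a randomized polynomial-time algorithm that, in expectation, uses at most $\Lambda s^*/\mu^2+3n\mu$ sensors and has worst-case MSE at most $12\mu\gamma$. For each $\epsilon>0$ and all large $\Lambda$, the factor $\Lambda$ cannot be replaced by $\Lambda^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for $n=1$. Under that assumption and for large $s^*$, the best MSE factor achievable with $s^*$ sensors is therefore $\Lambda^{1/2\pm o(1)}$. For fixed $n$, a distributed rule that is given a sensor budget and never inspects the correlation graph attains the same trade-off up to constants. For $\mu\le\Lambda/32$ and large budgets, ignoring the graph costs a factor of order $n$ in sensors, and this is unavoidable.

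**Index Terms**

Sensor selection, unknown correlation, distributed estimation, hardness of approximation.

## I. Introduction

We consider a network that observes an unknown vector through linear measurements, and we wish to activate as few sensors as an MSE requirement allows. Jamali-Rad, Simonetto, Ma and Leus [1] study this problem, and their distributed algorithm covers noise that is correlated between immediate neighbors. They take the covariance as known or estimated. However, the selection precedes the measurements, and correlations are hard to estimate between sensors that are switched off. This raises the question of how well one can select when only the *pattern* of the covariance and a bound on the correlations are available.

For uncorrelated noise, convex relaxations [1], [2] can be rounded with little loss once the budget is large compared with the dimension [3], [4]. Selection with a known covariance is treated in [1], [5]. Unknown correlation has mainly been studied for a fixed set of measurements, through covariance intersection [6] and minimax semidefinite programs (SDPs) [7]. The closest work is that of Cocci and Plagborg-Møller [8]. They show that minimax estimation of a scalar under unrestricted correlation reduces to selecting a few measurements, and they also treat partly known covariances. They do not study approximation of the smallest sufficient set. For covariance classes bounded in norm, Wiens [9] shows that a multiple of the identity is least favorable.

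To our knowledge, the best general guarantee that these results give for our problem comes from designing for white noise and using $\mathbf C\preceq\Lambda\mathbf I$. This loses a factor $\Lambda$ in MSE. The loss does occur, because a white-noise design prefers slightly stronger sensors even when they form cliques. Refusing to activate neighbors is no remedy, since independent sets are hard to approximate within $\Delta^{1-\epsilon}$ [10]. We show that the right factor is the square root. Our contributions are as follows.

i) We give a centralized algorithm that, in expectation, trades an MSE factor $O(\mu)$ against a factor $\Lambda/\mu^2$ in the number of sensors, with $3n\mu$ extra sensors (Theorem 1).

ii) We give distributed rules that do not use the graph. Given a budget, one attains this trade-off with a further factor $3n$ and $3n\Lambda$ extra sensors. Another loses nothing in MSE and exceeds the budget by a factor of at most $3n(\Delta+1)$ (Theorem 2).

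iii) We prove that the order $n\Lambda/\mu^2$ is optimal among rules that do not use the graph, for $n\ge2$ and $\mu\le\Lambda/32$ (Theorem 3).

iv) As our main result, we prove that for large $\Lambda$ no polynomial-time algorithm improves any point of the trade-off by a factor $\Lambda^\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

Section II states the problem. Sections III and IV treat selection with and without the graph. Section V gives the hardness result, which is proved in Appendix A, and Section VI concludes.

## II. Problem Definition

Sensor $i\in\{1,\dots,m\}$ measures $y_i=\mathbf a_i^T\mathbf x+\eta_i$, where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]^T$ has rank $n$. The noise has zero mean and known variances, which we normalize to one. The *correlation graph* $\mathcal G$ has maximum degree at most $\Delta$, and $i\sim j$ denotes adjacency. For a given $\rho\in(0,1]$, the covariance is an unknown member of

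$$\mathcal C=\{\mathbf C\succeq0:\ C_{ii}=1,\ \ |C_{ij}|\le\rho\text{ if }i\sim j,\ \ C_{ij}=0\text{ for all other }i\ne j\}.\tag{1}$$

For $\rho=1$, this is the class in [1, eq. (29)] with the variances fixed. We put $\Lambda=1+\rho\Delta$.

An estimator $\hat{\mathbf x}=\mathbf K\mathbf y$ with gain $\mathbf K=[\mathbf k_1,\dots,\mathbf k_m]$ is unbiased if $\mathbf K\mathbf A=\mathbf I_n$. Its worst-case MSE is then

$$V(\mathbf K)=\max_{\mathbf C\in\mathcal C}\operatorname{tr}(\mathbf K\mathbf C\mathbf K^T).$$

The function $\sqrt V$ is a norm on all $n\times m$ matrices. Let $\operatorname{supp}\mathbf K$ index the nonzero columns. We have $\mathbf I\in\mathcal C$, and a principal submatrix of any $\mathbf C\in\mathcal C$ has spectral norm at most $\Lambda$ and at most its size. Hence

$$\|\mathbf K\|_F^2\le V(\mathbf K)\le\min\{\Lambda,|\operatorname{supp}\mathbf K|\}\,\|\mathbf K\|_F^2.\tag{2}$$

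We define

$$\mathrm{MSE}(\mathcal S)=\min\{V(\mathbf K):\mathbf K\mathbf A=\mathbf I_n,\ \operatorname{supp}\mathbf K\subseteq\mathcal S\},\qquad s^*=\min\{|\mathcal S|:\mathrm{MSE}(\mathcal S)\le\gamma\},\tag{3}$$

and call an instance *feasible* if $s^*$ is finite.

By the minimax theorem, the minimum over $\mathbf K$ and the maximum over $\mathbf C$ may be exchanged. For nonsingular $\mathbf C_{\mathcal S}$, the inner minimum is then $\operatorname{tr}\big((\mathbf A_{\mathcal S}^T\mathbf C_{\mathcal S}^{-1}\mathbf A_{\mathcal S})^{-1}\big)$. Thus (3) also describes the case in which the covariance is learned after the selection.

Inputs are rational, SDPs are treated as solvable to any required accuracy, and $0/0=0$.

## III. Sensor Selection Using the Correlation Graph

In this section, we relax (3) to an SDP and round its solution.

### A. Centralized Optimization Problem

For symmetric $\mathbf Y$, let $F(\mathbf Y)=\operatorname{tr}\mathbf Y+\rho\sum_{i\sim j}|Y_{ij}|$, where the sum is over ordered pairs. We use a standard duality, of the kind that underlies [7], [8].

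**Lemma 1.** $V(\mathbf K)=\min\{F(\mathbf Y):\mathbf Y\succeq\mathbf K^T\mathbf K\}$.

*Proof:* Dualize $\mathbf C\succeq0$ with a multiplier $\mathbf Z\succeq0$ and set $\mathbf Y=\mathbf K^T\mathbf K+\mathbf Z$. The maximum of $\operatorname{tr}(\mathbf Y\mathbf C)$ under the entrywise constraints in (1) is $F(\mathbf Y)$. Slater's condition holds at $\mathbf C=\mathbf I$. ■

In particular, $\mathrm{MSE}(\mathcal S)$ is the value of an SDP on the subgraph induced by $\mathcal S$. Our relaxation is

$$\begin{aligned}\underset{\mathbf w\in[0,1]^m,\ \mathbf K,\ \mathbf Y}{\text{minimize}}\quad&\|\mathbf w\|_1\\ \text{s.t.}\quad&\mathbf K\mathbf A=\mathbf I_n,\qquad\textstyle\sum_i\|\mathbf k_i\|^2/w_i\le\gamma,\\&\mathbf Y\succeq\mathbf K^T\mathbf K,\qquad F(\mathbf Y)\le\gamma.\end{aligned}\tag{4}$$

Schur complements turn (4) into an SDP. Without its last line, it is equivalent to the SparSenSe relaxation of [1]. By (2) and Lemma 1, the indicator of an optimal set is feasible together with its optimal gain. The value of (4) is therefore at most $s^*$.

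### B. Centralized Algorithm

Discarding sensors at random biases the estimator. We repair the bias with a small set that can stand in for every other sensor.

For $b\ge1$, call $\mathcal T\subseteq\mathcal U$ *$b$-representative for $\mathcal U$* if every $i\in\mathcal U\setminus\mathcal T$ has a vector $\mathbf c_i\in\mathbb R^m$, supported on $\mathcal T$, with

$$\mathbf c_i^T\mathbf A=\mathbf a_i^T,\qquad\|\mathbf c_i\|^2\le1/b.\tag{5}$$

When $\mathcal U$ is not named, it is the whole network. The next lemma is the known analysis of the exchange method for D-optimal design; see [11].

**Lemma 2.** *For any $\mathcal U$, a $b$-representative set of size at most $3nb$ can be found in polynomial time from the regressors alone.*

*Proof:* Work in the span of the regressors of $\mathcal U$, of dimension $n'\le n$. If $n'=0$, take $\mathcal T=\emptyset$. Otherwise let $q=n'-1+\lceil2n'b\rceil\le3nb$. If $|\mathcal U|\le q$, take $\mathcal T=\mathcal U$.

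In the remaining case, start from a spanning set $\mathcal T$ of size $q$ and let $\mathbf M=\sum_{j\in\mathcal T}\mathbf a_j\mathbf a_j^T$. The coefficients $\mathbf a_j^T\mathbf M^{-1}\mathbf a_i$, $j\in\mathcal T$, represent $\mathbf a_i$ and have squared norm $h_i=\mathbf a_i^T\mathbf M^{-1}\mathbf a_i$.

While some $i\in\mathcal U\setminus\mathcal T$ has $h_i>1/b$, add it and remove the member whose removal leaves the largest determinant. By the Cauchy–Binet formula, the average determinant over the $q+1$ possible removals is

$$\frac{q+1-n'}{q+1}(1+h_i)\det\mathbf M>\Big(1+\frac{n'}{q+1}\Big)\det\mathbf M.$$

Since $q<m$ and the determinants have polynomial bit length, the process stops after polynomially many exchanges. ■

**Algorithm 1 (centralized).** *Input:* $\mathbf A,\mathcal G,\rho,\gamma$ and $\mu\in[1,\Lambda]$.

1. Solve (4) and find a $\mu$-representative set $\mathcal T$.
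2. Set $p_i=1$ on $\mathcal T$ and $p_i=\min\{1,\Lambda w_i/\mu^2\}$ elsewhere.
3. Activate each sensor $i$ independently with probability $p_i$.

### C. Performance of the Centralized Algorithm

Thinning at rate $p$ multiplies the error by at most $1/p$. It also leaves each sensor only $p\Delta$ neighbors on average. The following lemma uses the first fact for one part of the gain and the second for the rest. Its bias correction is in the spirit of calibration in survey sampling [12].

**Lemma 3.** *Let $1\le\mu\le\Lambda$ and let $\mathcal T$ be $b$-representative. Let $\mathcal S$ contain each $i$ independently with probability $p_i$, where $p_i=1$ on $\mathcal T$. Suppose that $\mathbf K=\mathbf K'+\mathbf K''$ is unbiased and that*

*(a) $V(\mathbf K')\le\gamma$, and $p_i\ge1/\mu$ on $\operatorname{supp}\mathbf K'$;*

*(b) $\|\mathbf K''\|_F^2\le\mu\gamma/\Lambda$, and $\sum_i\|\mathbf k''_i\|^2/p_i\le\mu\gamma$.*

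*Then, with $\psi=\sum_{i:\,p_i<1}\|\mathbf k_i\|^2/p_i$,*

$$\sqrt{\mathbb E\,\mathrm{MSE}(\mathcal S)}\le(1+\sqrt2)\sqrt{\mu\gamma}+\sqrt{\min\{\Lambda,|\mathcal T|\}\,\psi/b}.\tag{6}$$

*Proof:* Let $\xi_i=1/p_i$ for $i\in\mathcal S$ and $\xi_i=0$ otherwise, and let $\boldsymbol\Xi=\operatorname{diag}(\xi_i)$. Sensors with $p_i=0$ have $\mathbf k_i'=\mathbf k_i''=\mathbf 0$ and play no role. Define

$$\hat{\mathbf K}=\mathbf K'\boldsymbol\Xi+\mathbf K''\boldsymbol\Xi+\mathbf E,\qquad\mathbf E=\sum_{i\notin\mathcal T}(1-\xi_i)\mathbf k_i\mathbf c_i^T.$$

This gain is supported on $\mathcal S$, and (5) gives $\hat{\mathbf K}\mathbf A=\mathbf K\mathbf A=\mathbf I_n$.

If $\mathbf Y\succeq\mathbf B^T\mathbf B$, then $\boldsymbol\Xi\mathbf Y\boldsymbol\Xi\succeq(\mathbf B\boldsymbol\Xi)^T\mathbf B\boldsymbol\Xi$. Lemma 1 and independence give

$$\mathbb E\,V(\mathbf B\boldsymbol\Xi)\le\sum_iY_{ii}/p_i+\rho\sum_{i\sim j}|Y_{ij}|.\tag{7}$$

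For $\mathbf B=\mathbf K'$, take the optimal $\mathbf Y$ of Lemma 1. Its rows and columns outside $\operatorname{supp}\mathbf K'$ may be set to zero, so (7) is at most $\mu\gamma$. For $\mathbf B=\mathbf K''$, take $\mathbf Y=\mathbf B^T\mathbf B$. Then (7) is at most $\mu\gamma+\rho\Delta\|\mathbf K''\|_F^2\le2\mu\gamma$.

The terms of $\mathbf E$ are independent and have zero mean, so $\mathbb E\|\mathbf E\|_F^2\le\psi/b$. Apply (2) to $\mathbf E$, and then Minkowski's inequality to the three parts of $\hat{\mathbf K}$. ■

**Theorem 1.** *For every feasible instance and every $1\le\mu\le\Lambda$, Algorithm 1 satisfies*

$$\mathbb E|\mathcal S|\le\frac{\Lambda}{\mu^2}s^*+3n\mu,\qquad\mathbb E\,\mathrm{MSE}(\mathcal S)\le12\mu\gamma.$$

*Proof:* The first bound follows from $\|\mathbf w\|_1\le s^*$ and Lemma 2.

For the second, split the gain from (4). Let $\mathbf K'$ keep the columns with $w_i\ge\mu/\Lambda$, and let $\mathbf K''$ keep the others. By Lemma 1, zeroing columns does not increase $V$, so (a) holds. For the other columns,

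$$\|\mathbf K''\|_F^2\le\frac\mu\Lambda\sum_i\frac{\|\mathbf k_i\|^2}{w_i}\le\frac{\mu\gamma}\Lambda.$$

We have $p_i\ge\Lambda w_i/\mu^2$ both on $\operatorname{supp}\mathbf K''$ and wherever $p_i<1$. Hence the sum in (b) and $\psi$ are each at most $\mu^2\gamma/\Lambda\le\mu\gamma$. With $b=\mu$, the right side of (6) is at most $(2+\sqrt2)\sqrt{\mu\gamma}$. ■

**Remark 1.** By Markov's inequality, the size and the MSE are both within three times their bounds with probability at least $1/3$. A draw can be checked and repeated. For example, if $\Lambda\ge6$ and $s^*\ge45n\sqrt\Lambda$, then $\mu=\sqrt{6\Lambda}$ yields *at most $s^*$ sensors* with MSE at most $89\sqrt\Lambda\,\gamma$. Separately, when $\mu\le\Lambda/(3n)$, one may take $b=1$ in (6), which reduces the additive term in Theorem 1 to $3n$.

## IV. Sensor Selection Without the Correlation Graph

Call a selection rule *blind* if the distribution of its output does not depend on $\mathcal G$. In this section, we give two blind rules and determine what blindness costs.

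### A. Distributed Algorithms

Both rules take a budget $s\ge1$ and compete with every set of at most $s$ sensors.

**Algorithm 2 (shortlist and thin).** *Input:* $\mathbf A,\Lambda,s$ and $\mu\in[1,\Lambda]$.

1. Find a $(\Lambda s/\mu)$-representative set $\mathcal H$ and a $\Lambda$-representative set $\mathcal T$.
2. Sensors in $\mathcal T$ activate. Those in $\mathcal H\setminus\mathcal T$ activate independently with probability $1/\mu$.

**Algorithm 3 (no loss in MSE).** *Input:* $\mathbf A,\Delta,s$.

1. For $j=1,\dots,(\Delta+1)s$, find a set $\mathcal T_j$ that is $1$-representative for the sensors outside $\mathcal T_1\cup\dots\cup\mathcal T_{j-1}$.
2. All sensors in these sets activate.

Algorithm 3 borrows the peeling idea used for robust coresets [13].

The exchanges of Lemma 2 can run over any connected communication network. Every sensor stores $\mathbf M^{-1}$ and computes its own $h_i$. A max-consensus finds the entering sensor. After the update, a min-consensus over the members finds the leaving one. Each exchange takes $O(n^2)$ arithmetic operations per sensor and messages of $O(n)$ numbers. Unlike in [1], the regressors of the sensors involved are disclosed. Only the selection is distributed: the gain is computed afterwards from the selected subgraph.

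### B. Performance of the Distributed Algorithms

**Theorem 2.** *Let $\mathcal G$ be any graph of maximum degree at most $\Delta$, and let $\mathcal S_0$ be any set of at most $s$ sensors.*

*(a) For $1\le\mu\le\Lambda$, Algorithm 2 satisfies*

$$\mathbb E|\mathcal S|\le\frac{3n\Lambda}{\mu^2}s+3n\Lambda,\qquad\mathbb E\,\mathrm{MSE}(\mathcal S)\le20\mu\,\mathrm{MSE}(\mathcal S_0).$$

*(b) Algorithm 3 satisfies $|\mathcal S|\le3n(\Delta+1)s$ and $\mathrm{MSE}(\mathcal S)\le\mathrm{MSE}(\mathcal S_0)$.*

*Proof:* The size bounds follow from Lemma 2. We may assume that $\gamma=\mathrm{MSE}(\mathcal S_0)$ is finite. Let $\mathbf K^0$ attain it.

(a) Let $\mathbf K'$ keep the columns of $\mathbf K^0$ in $\mathcal H$. Let $\mathbf K''=\sum_{i\in\mathcal S_0\setminus\mathcal H}\mathbf k_i^0\mathbf c_i^T$, with the $\mathbf c_i$ supported on $\mathcal H$. Then $\mathbf K=\mathbf K'+\mathbf K''$ is unbiased, $V(\mathbf K')\le\gamma$, and

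$$\|\mathbf K''\|_F\le\sqrt{\frac{\mu}{\Lambda s}}\sum_{i\in\mathcal S_0}\|\mathbf k_i^0\|\le\sqrt{\frac{\mu\gamma}{\Lambda}}.$$

Since $p_i\ge1/\mu$ on $\mathcal H$ and $\mu\le\Lambda$, both hypotheses of Lemma 3 hold. Also $\psi\le\mu\|\mathbf K\|_F^2\le4\mu\gamma$. With $b=\Lambda$, the right side of (6) is at most $(3+\sqrt2)\sqrt{\mu\gamma}$.

(b) Write $\mathbf K^0=\mathbf K'+\mathbf K^{\rm out}$, with the parts supported on $\mathcal S_0\cap\mathcal S$ and $\mathcal S_0\setminus\mathcal S$. The sensors of $\mathcal S_0\cap\mathcal S$ and their neighbors meet at most $(\Delta+1)|\mathcal S_0\cap\mathcal S|$ of the disjoint sets $\mathcal T_j$. We can therefore assign to each $i\in\mathcal S_0\setminus\mathcal S$ its own $\Delta+1$ sets that they do not meet.

Let $\bar{\mathbf c}_i$ be the average of the $\Delta+1$ corresponding vectors (5), and put $\mathbf K''=\sum_{i\in\mathcal S_0\setminus\mathcal S}\mathbf k_i^0\bar{\mathbf c}_i^T$. All these vectors have disjoint supports, so $\|\mathbf K''\|_F^2\le\|\mathbf K^{\rm out}\|_F^2/(\Delta+1)$.

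The gain $\mathbf K'+\mathbf K''$ is unbiased. Its two parts have disjoint supports with no edge between them, so

$$V(\mathbf K'+\mathbf K'')\le V(\mathbf K')+V(\mathbf K'')\le V(\mathbf K')+\|\mathbf K^{\rm out}\|_F^2\le V(\mathbf K^0).$$

For the last step, take a worst covariance for $\mathbf K'$ on $\mathcal S_0\cap\mathcal S$ and extend it by the identity. ■

Running Algorithm 3 for $s=1,2,\dots$ until the target is met thus solves (3) within a factor $3n(\Delta+1)$.

### C. The Price of Ignoring the Graph

The leading term of Theorem 2(a) is optimal up to a constant, regardless of computing power.

**Theorem 3.** *Let $n\ge2$ and $1\le\mu\le\Lambda/32$. For arbitrarily large $s$, there are a matrix $\mathbf A$ and a family of graphs of maximum degree at most $\Delta$ with the following properties. On each graph, some set of at most $s$ sensors has MSE at most $4$. Every blind rule with $\mathbb E\,\mathrm{MSE}(\mathcal S)\le4\mu$ on all these graphs has*

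$$\mathbb E|\mathcal S|\ge\frac{n\Lambda}{768\mu^2}\,s.$$

*Proof:* Let $d$ be the largest power of two not exceeding $n$, so that $d-1\ge n/3$. Let $[H_{jl}]$ be a $d\times d$ Hadamard matrix whose first column is all ones. Put $D=\Delta+1$ and $B=\lceil\Lambda/(16\mu)\rceil$. Let $q\ge dD+n$ be a multiple of $D$, and let $s=2q$.

Use the coordinates $z_1=x_1$ and $z_l=\sqrt{nq}\,x_l$ for $l\ge2$. There are two kinds of sensors.

- For $j=1,\dots,d$, *group* $j$ has $D$ sensors, each observing $(dD)^{-1/2}\sum_{l\le d}H_{jl}z_l$.
- For $l=2,\dots,n$, *pool* $l$ has $B$ blocks of $q$ sensors, each observing $z_l/\sqrt q$.

A graph of the family is specified by an index $l\in\{2,\dots,d\}$ and a block $\mathcal B$ of pool $l$. Each group with $H_{jl}=-1$ is a clique. The other blocks of pool $l$ are split into cliques of size $D$. There are no other edges.

By orthogonality of the Hadamard columns, averaging the groups with $H_{jl}=1$ estimates $z_1+z_l$ with variance $2$. The block $\mathcal B$ estimates $z_l$ with variance $1$, so $x_1$ is estimated with variance $3$. One sensor per pool estimates each other coordinate of $\mathbf x$ with variance $1/n$. This uses at most $s$ sensors and gives MSE at most $4$.

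Now take any unbiased gain supported on $\mathcal S$, with first row $\boldsymbol\kappa^T$. Let $\mathbf r$ be the noiseless observation at $\mathbf z=\mathbf e_1-\mathbf e_l$, so that $\boldsymbol\kappa^T\mathbf r=1$. The vector $\mathbf r$ equals $2/\sqrt{dD}$ on the $d/2$ clique groups, equals $-1/\sqrt q$ on pool $l$, and vanishes elsewhere.

Put correlation $\rho$ on every edge. A clique $\mathcal Q$ of size $D$ then contributes at least $(\Lambda/D)(\sum_{i\in\mathcal Q}\kappa_i)^2$ to the variance. The Cauchy–Schwarz inequality gives

$$\frac1{\mathrm{MSE}(\mathcal S)}\le\frac2\Lambda+\frac{B-1}\Lambda+\frac{|\mathcal S\cap\mathcal B|}q\le\frac1{8\mu}+\frac{|\mathcal S\cap\mathcal B|}q.$$

By Jensen's inequality, the left side has expectation at least $1/(4\mu)$. Hence $\mathbb E|\mathcal S\cap\mathcal B|\ge q/(8\mu)$. The rule is blind, so this holds for all $(d-1)B$ possible blocks at once. Summing over them proves the claim. ■

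## V. Complexity Analysis

Theorem 3 leaves open whether an algorithm that studies the graph could do much better than Algorithm 1. In polynomial time it cannot.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is a $\Lambda_0$ with the following property. Fix $\Delta$ and a rational $\rho\in(0,1]$ with $\Lambda\ge\Lambda_0$, and fix constants $\mu\ge1$ and $c_0\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $1/3$ on every feasible instance, a set with*

$$|\mathcal S|\le\frac{\Lambda^{1-\epsilon}}{\mu^2}s^*+c_0,\qquad\mathrm{MSE}(\mathcal S)\le\mu\gamma.$$

*This holds even when $n=1$ and all regressors equal one.*

The proof is in Appendix A. Table I compares the bounds, omitting additive terms that do not depend on $m$ or $s^*$.

**TABLE I: Number of selected sensors relative to the optimum**

| Class of algorithms | MSE factor | Sufficient | Necessary |
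|---|---|---|---|
| Polynomial time | $O(\mu)$ | $\Lambda/\mu^2$ | $\Lambda^{1-o(1)}/\mu^2$ (Theorem 4) |
| Blind, $n\ge2$, $\mu\ll\Lambda$ | $O(\mu)$ | $3n\Lambda/\mu^2$ | $\Omega(n\Lambda/\mu^2)$ (Theorem 3) |
| Polynomial time | $1$ | $3n(\Delta+1)$ | $\Lambda^{1-o(1)}$ (Theorem 4) |

For fixed $n$, the guarantee of the blind Algorithm 2 is thus within $\Lambda^{o(1)}$ of the best possible for a polynomial-time algorithm that sees the whole graph.

**Remark 2.** Let $n=1$, $a_i=1$ and $\rho=1$. In Lemma 1, an edge entry of $\mathbf Y$ can be cancelled at no cost by adding $|Y_{ij}|(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^T$. Moreover, $\mathbf Y\succeq0$ dominates some $\boldsymbol\kappa\boldsymbol\kappa^T$ with $\mathbf 1^T\boldsymbol\kappa=1$ exactly when $\mathbf 1^T\mathbf Y\mathbf 1\ge1$. Lovász's formula [14] then gives $1/\mathrm{MSE}(\mathcal S)=\vartheta(\mathcal G[\mathcal S])$. Theorem 4 therefore shows that maximizing $\vartheta$ over $s$-vertex induced subgraphs is hard to approximate within $\Delta^{1/2-\epsilon}$, although $\vartheta$ itself is efficiently computable.

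## VI. Conclusions

We have determined the polynomial-time trade-off between the number of sensors and the worst-case MSE under unknown neighbor correlation. The characterization holds up to a factor $\Lambda^{o(1)}$ and an additive term, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The degree and the correlation strength enter only through their product. Several questions remain. We have not removed the factor $\Lambda^{o(1)}$ or shown that the additive terms are optimal. With no slack in the MSE, our bounds match in exponent only for fixed $n$ and $\rho$. Our hard graphs are not geometric, so better guarantees may hold for planar or unit-disk networks.

## Appendix A: Proof of Theorem 4

We reduce from a constraint satisfaction problem (CSP), using a theorem of Minzer and Zheng [15, Theorem 1.4]:

> For all $\epsilon',\delta'>0$, every arity $k$ and every sufficiently large alphabet size $R$, the following is NP-hard. Given a CSP whose constraints each involve $k$ distinct variables, distinguish the case in which some assignment satisfies at least a fraction $1-\delta'$ of the constraints from the case in which none satisfies more than a fraction $R^{-(1-\epsilon')(k-1)}$.

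Take $\delta'=1/2$ and $\epsilon'=1/(k(k-1))$, and write $P=R^{1+1/k}$. A YES instance then has value at least $1/2$, and a NO instance has value at most $P/R^k$.

We build on the conflict graph of [16] and on random degree reduction as in [17], [18]. Those arguments exclude large independent sets. That is not enough here, because a set with many edges can still have a small MSE. We show instead that in the NO case *every set within the budget splits into few cliques*.

### A. Parameters

Put $\beta=\Lambda^{1-\epsilon}/\mu^2$. If $\beta\mu<1$, take the edgeless graph with $\gamma=1/m$. Then $s^*=m$, and the MSE requirement forces $|\mathcal S|\ge m/\mu>\beta m+c_0$ for large $m$. So assume $\beta\mu\ge1$, and set

$$k=\lceil4/\epsilon\rceil,\qquad R=\lceil\beta\mu\Lambda^{\epsilon/2}\rceil,\qquad\ell=\lceil8k\beta\mu\rceil,$$

$$\tau=\lceil2k\ln(4R)\rceil,\qquad t=32k\lceil\mu\rceil(\tau+8),\qquad g=\lceil1/\rho\rceil.$$

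For large $\Lambda$ we have $\Lambda^{\epsilon/2}\le R\le\Lambda$, so the quoted theorem applies. Furthermore, $tP=O_k(\Lambda^{1-\epsilon/4}\ln\Lambda)$ and $(\ell/R)^k\le(9k)^k\Lambda^{-2}$. Since $g\le2/\rho$ and $\rho\Delta=\Lambda-1$, there is a $\Lambda_0$ depending only on $\epsilon$ beyond which

$$64\,gktP\le\Delta,\qquad tP(\ell/R)^k\le1.\tag{8}$$

### B. Construction

If the constraints have on average more than $P$ satisfying assignments, then a random assignment shows that the value exceeds $P/R^k$, and we answer YES. Otherwise, call a constraint *usable* if it has at most $4P$ satisfying assignments. At least three quarters of the constraints are usable.

Repeat every constraint $r$ times, where the constant $r$ is large in terms of the parameters above and $c_0$. Let $M$ be the resulting number of constraints. Discard unused variables. A variable $v$ that occurs in $d_v\ge r$ constraints receives $d_v$ *sites*, so there are $N=kM$ sites. A *literal* is a pair $(u,\alpha)$ of a site and an alphabet symbol.

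For every usable constraint $e$ and every satisfying assignment $\sigma$ of $e$, create $t$ sensors with regressor one. Edges are drawn in $g$ independent *layers*. In each layer, every sensor of type $(e,\sigma)$ independently picks a uniform site $u$ of each variable $v$ of $e$, and *carries* the literal $(u,\sigma(v))$. Two sensors are joined in that layer if they carry different literals at the same site.

Take the union of the layers. Delete every sensor that has degree above $\Delta$ or is joined to some sensor in two different layers. The remaining graph is $\mathcal G$. Set

$$s=tM/8,\qquad\gamma=1/s.$$

Let $\pi_{ij}$ be the probability that $i$ and $j$ are joined in a given layer. It is at most the sum of $1/d_v$ over their common variables. At most $4tPd_v$ sensors involve $v$, so

$$\pi_{ij}\le k/r,\qquad\sum_j\pi_{ij}\le4ktP.$$

By (8) and Markov's inequality, sensor $i$ has degree above $\Delta$ with probability at most $1/16$. It is joined twice to some sensor with probability at most $g^2\sum_j\pi_{ij}^2\le4g^2k^2tP/r\le1/16$. Each sensor is therefore deleted with probability at most $1/8$.

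### C. The YES Case

A good assignment satisfies at least $M/4$ usable constraints. Hence there are $2s$ sensors consistent with it, and no two of them are joined in any layer. In expectation at most $s/4$ of them are deleted, so at least $s$ survive with probability at least $3/4$. The average of $s$ such sensors has variance $\gamma$. Thus $s^*\le s$ with probability at least $3/4$.

### D. The NO Case

We first study one layer, before any deletion. A *list system* $\mathcal L$ is a set of literals with at most $\ell$ at each site. Let $X(\mathcal L)$ count the sensors all of whose literals lie in $\mathcal L$.

**Lemma 4.** *In the NO case, with probability at least $1-2(2/e^2)^N$, every list system satisfies*

$$X(\mathcal L)\le4N+|\mathcal L|\ln(4R).\tag{9}$$

*Proof:* Fix $\mathcal L$, and let $f_v(\alpha)$ be the fraction of sites $u$ of $v$ with $(u,\alpha)\in\mathcal L$. Since $\sum_\alpha f_v(\alpha)\le\ell$, we can assign the variables independently so that $v$ takes the value $\alpha$ with probability at least $f_v(\alpha)/\ell$. The expected number of satisfied constraints is at least

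$$\ell^{-k}\sum_{(e,\sigma)}\prod_{v\in e}f_v(\sigma(v))=\frac{\mathbb EX(\mathcal L)}{t\ell^k},$$

where the sum runs over sensor types. It is also at most $MP/R^k$. By (8), $\mathbb EX(\mathcal L)\le M\le N$.

As $X(\mathcal L)$ is a sum of independent indicators, $\mathbb E\exp X(\mathcal L)\le\exp(2N)$. If $|\mathcal L|=j$, then (9) fails with probability at most $e^{-2N}(4R)^{-j}$. There are at most $2^{N+j}R^j$ list systems of size $j$, as one sees by choosing first the number of literals at each site and then their symbols. Summing over $j\ge0$ completes the proof. ■

**Lemma 5.** *If a layer satisfies (9) for all list systems, then every set $\mathcal S$ of sensors can be partitioned into at most $(\tau+8)N+k|\mathcal S|/\ell$ cliques of that layer.*

*Proof:* Let $\nu_u$ be the number of sensors of $\mathcal S$ that carry a literal at site $u$, so that $\sum_u\nu_u=k|\mathcal S|$. Fix the thresholds $\tau_u=\tau+\nu_u/\ell$.

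While some literal $(u,\alpha)$ is carried by at least one but fewer than $\tau_u$ of the remaining sensors, remove those sensors as one *batch*, charged to $u$. Each literal produces at most one batch.

Sensors in different batches charged to the same site are joined. The first members of these batches therefore form a clique, as do the second members, and so on. Hence the sensors charged to $u$ split into fewer than $\tau_u$ cliques. All removed sensors together need at most $\tau N+k|\mathcal S|/\ell$ cliques.

Let $\mathcal S'$ be the set that remains, and let $\mathcal L$ be the set of literals it carries. Each $(u,\alpha)\in\mathcal L$ is carried by at least $\tau_u$ sensors of $\mathcal S'$. Since $\tau_u>\nu_u/\ell$, and a sensor carries at most one literal per site, $\mathcal L$ is a list system. Since $\tau_u\ge\tau$, we also have $|\mathcal L|\le k|\mathcal S'|/\tau$. Now (9) gives

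$$|\mathcal S'|\le X(\mathcal L)\le4N+\frac{k\ln(4R)}{\tau}|\mathcal S'|\le4N+\frac{|\mathcal S'|}2.$$

So $|\mathcal S'|\le8N$, and we cover $\mathcal S'$ by singletons. ■

For large $r$, all $g$ layers satisfy (9) with probability at least $9/10$. Assume that they do, and let $\mathcal S$ be any set of at most $2\beta s$ sensors of $\mathcal G$. By the choice of $t$ and $\ell$,

$$(\tau+8)N\le\frac s{4\mu},\qquad\frac{k|\mathcal S|}\ell\le\frac s{4\mu}.$$

Each layer therefore partitions $\mathcal S$ into at most $s/(2\mu)$ cliques.

Let $\mathbf C^{(j)}$ have an all-ones block on each clique of the partition for layer $j$, and equal the identity outside $\mathcal S$. Put $\mathbf C=g^{-1}\sum_j\mathbf C^{(j)}$. This matrix is positive semidefinite, has unit diagonal, and vanishes on non-edges. No surviving pair is joined in two layers, so its off-diagonal entries lie in $[0,1/g]\subseteq[0,\rho]$. Thus $\mathbf C\in\mathcal C$.

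An unbiased gain $\boldsymbol\kappa^T$ on $\mathcal S$ has $\sum_i\kappa_i=1$. For each $j$, the Cauchy–Schwarz inequality over the cliques $\mathcal Q$ of that partition gives

$$\boldsymbol\kappa^T\mathbf C^{(j)}\boldsymbol\kappa=\sum_{\mathcal Q}\Big(\sum_{i\in\mathcal Q}\kappa_i\Big)^2\ge\frac{2\mu}s.$$

Averaging over $j$ shows that $\mathrm{MSE}(\mathcal S)\ge2\mu\gamma$ for every such $\mathcal S$.

### E. Deciding the CSP

Take $r$ large enough that $c_0\le\beta s$ as well. Suppose that the algorithm in Theorem 4 exists, and run it on $(\mathcal G,\gamma)$ for its polynomial time bound. Accept if it returns at most $2\beta s$ sensors whose MSE, computed to within $\mu\gamma/4$, is below $3\mu\gamma/2$.

A YES instance is accepted with probability at least $(3/4)(1/3)=1/4$. A NO instance is accepted with probability at most $1/10$. Independent repetition decides the CSP with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ■
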